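# A short proof of the $1/m$-order semismoothness theorem for integral functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Qi, Shapiro and Ling states that $F(x)=\int_a^b[g(x,s)]_+p(s)\,ds$ is $1/m$-order semismooth at $\bar x$ if $g$ is of class $C^m$, $g(\bar x,\cdot)$ has a single zero, of order $m$, and $\nabla_xg$ satisfies a Hölder condition. We prove it in a few lines, without following the zeros of the perturbed function. We use a condition on the weight that is tacit in the original proof, holds whenever $p$ is bounded near the zero, and is shown to be necessary. We also give direct proofs of their semismoothness criterion for general measures and, for positive data, of the $4/3$-order convergence of their damped Newton method for option price interpolation.

**Keywords:** Integral function – Semismoothness – Sublevel set – Newton method – Option price interpolation

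## 1. Introduction

Let $p\ge0$ be an integrable weight on $[a,b]$ and write $t_+:=\max\{t,0\}$. Functions of the form

$$F(x):=\int_a^b[g(x,s)]_+\,p(s)\,ds,\qquad x\in\mathbb R^n, \tag{1.1}$$

appear when a nonnegativity constraint in an interpolation problem is treated by duality. Their order of semismoothness governs the convergence order of generalized Newton methods for the dual equations [6].

For convex best interpolation, Dontchev, Qi and Qi obtained semismoothness in [2] and strong semismoothness in [3]. Qi and Yin [7] treated integrands $g$ that are affine in $s$, and showed that strong semismoothness can fail for quadratic ones. Qi, Shapiro and Ling [5, Theorem 3] then found the general rule: under suitable regularity assumptions, a zero of $g(\bar x,\cdot)$ of order $m$ gives semismoothness of order $1/m$. This is the main theorem of [5], and the source of the rate $4/3$ obtained there for the option price problem of Wang, Yin and Qi [11].

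The proof in [5], the only one we know, follows the zeros of $g(x,\cdot)$ as $x$ moves. It bounds their displacement by a tensor inequality and an $m$-th order Taylor expansion in all $n+1$ variables. It then locates the sign changes in four cases, according to the parity of $m$ and the sign of the $m$-th derivative. Finally it applies a general criterion [5, Theorem 2].

Our aim is to show that all these steps can be omitted. Moving $x$ by $r$ changes $g$ by $O(r)$, while $|g(\bar x,s)|\ge c|s-\bar s|^m$, where $\bar s$ is the zero. So the kink of $t_+$ matters only on an interval of length $O(r^{1/m})$, and there the trivial bound suffices. The only tools are the mean value theorem, Taylor's formula in one variable and dominated convergence.

The idea of setting apart the points where the unperturbed function is near the kink is not new. Ulbrich [10] derived orders of semismoothness for superposition operators from the measure of such sets, and Schiela [9] simplified that theory and sharpened its rates. Our contribution is to observe that this idea, applied directly to the directional derivatives of (1.1), gives the whole theorem with the sharp exponent. Neither the operator theory nor any result of [5] is needed.

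The complete proof consists of Section 2 and the proof of Theorem 1 in Section 3. The rest is supplementary. Section 3 also shows that the condition on the weight is necessary and reproves the general criterion. In Section 4 we show that, for bounded weights and sufficiently smooth $g$, the gradient of $F$ exists and is Hölder continuous near $\bar x$. Yin, Ling and Qi [12],[13] obtained results of this kind for spectral estimation and constrained approximation, and we claim no priority for that phenomenon. Section 5 treats the option price problem.

## 2. Directional differentiability of integral functions

Let $X\subset\mathbb R^n$ be open, let $\bar x\in X$, and consider

$$F(x):=\int_\Omega f_s(x)\,d\mu(s),\qquad f_s(x):=[g_s(x)]_+,\qquad g_s(x):=g(x,s). \tag{2.1}$$

We work under the following assumptions.

(A1) $\mu$ is a finite Borel measure on a compact metric space $\Omega$. For each $x\in X$, the function $g(x,\cdot)$ is measurable and its positive part is integrable.

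(A2) The gradient $G_s(x):=\nabla g_s(x)$ exists and is continuous on $X\times\Omega$.

For (1.1) we take $\Omega=[a,b]$ and $d\mu=p(s)\,ds$. Both assumptions then hold if $g$ is of class $C^1$.

Fix an open ball $U$ centered at $\bar x$ with closure in $X$, and a bound $L>0$ for $\|G_s(x)\|$ on $U\times\Omega$. By the mean value theorem,

$$|g_s(x)-g_s(y)|\le L\|x-y\|,\qquad x,y\in U,\ s\in\Omega. \tag{2.2}$$

The directional derivative of $f_s$ in a direction $u$ is

$$f_s'(x,u)=\begin{cases}u^TG_s(x),& g_s(x)>0,\\ [u^TG_s(x)]_+,& g_s(x)=0,\\ 0,& g_s(x)<0.\end{cases} \tag{2.3}$$

Inequality (2.2) also holds for $f_s$. Hence $F$ is Lipschitz on $U$, and dominated convergence applied to the difference quotients gives

$$F'(x,u)=\int_\Omega f_s'(x,u)\,d\mu(s),\qquad |f_s'(x,u)|\le L\|u\|,\qquad x\in U. \tag{2.4}$$

## 3. Semismoothness of integral functions

As in [5], we call $F$ *semismooth* at $\bar x$ if $F'(\bar x+h,h)-F'(\bar x,h)=o(\|h\|)$ as $h\to0$. It is *$\alpha$-order semismooth*, $0<\alpha\le1$, if this difference is $O(\|h\|^{1+\alpha})$. A zero of a function of one variable has *order* $m$ if the $m$-th derivative is the first that does not vanish there. Derivatives at endpoints are one-sided.

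**Theorem 1** (Qi, Shapiro and Ling). *Let $F$ be given by* (1.1) *and let $m\ge1$. Suppose that:*

(i) *$g$ is of class $C^m$ on $X\times[a,b]$;*

(ii) *$g(\bar x,\cdot)$ has exactly one zero $\bar s$ in $[a,b]$;*

(iii) *this zero has order $m$;*

(iv) *$\|G_s(x)-G_s(\bar x)\|\le\eta(s)\|x-\bar x\|^{1/m}$ for $\mu$-a.e. $s$ and all $x\in U$, where $\eta$ is $\mu$-integrable;*

(v) *$\mu\{s:|s-\bar s|\le t\}\le Kt$ for some $K$ and all $t>0$, as is the case if $p$ is bounded near $\bar s$.*

*Then there is a constant $C$ such that*

$$|F'(x,u)-F'(\bar x,u)|\le C\|x-\bar x\|^{1/m}\|u\|,\qquad x\in U,\ u\in\mathbb R^n. \tag{3.1}$$

*In particular, taking $u=x-\bar x$, $F$ is $1/m$-order semismooth at $\bar x$.*

*Proof.* The ratio $|g_s(\bar x)|/|s-\bar s|^m$ is continuous and positive for $s\ne\bar s$, and by Taylor's formula it has a positive limit at $\bar s$. So there is $c>0$ with

$$|g_s(\bar x)|\ge c|s-\bar s|^m,\qquad s\in[a,b]. \tag{3.2}$$

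Let $\|u\|=1$, $r:=\|x-\bar x\|>0$ and $I:=\{s\in[a,b]:c|s-\bar s|^m\le Lr\}$. For $s\notin I$, (2.2) and (3.2) give

$$|g_s(x)-g_s(\bar x)|\le Lr<|g_s(\bar x)|.$$

Thus $g_s(x)$ and $g_s(\bar x)$ are both positive or both negative. By (2.3) and (iv), $|f_s'(x,u)-f_s'(\bar x,u)|\le\eta(s)r^{1/m}$ for a.e. such $s$. For $s\in I$ the same difference is at most $2L$. Integrating, and using (2.4) and (v), we get

$$|F'(x,u)-F'(\bar x,u)|\le r^{1/m}\!\int\eta\,d\mu+2L\mu(I)\le\Big(\int\eta\,d\mu+2LK(L/c)^{1/m}\Big)r^{1/m}.\qquad\square$$

*Remark 1.* Beyond (A1) and (A2), the proof uses smoothness only of the single function $g(\bar x,\cdot)$. If (i) holds with $m\ge2$, then (iv) is automatic. The proof also covers a finite set $Z$ of zeros of orders at most $m$, with (v) holding at each: replace $|s-\bar s|$ by $\operatorname{dist}(s,Z)$.

*Remark 2.* Estimate (3.1) also gives the property in the form defined in [6]. Since $\mu\{\bar s\}=0$, we have $F'(\bar x,u)=v^Tu$ for some vector $v$. Hence $\|\nabla F(x)-v\|\le C\|x-\bar x\|^{1/m}$ wherever $F$ is differentiable in $U$. Taking limits and convex combinations, we get $|V^Th-F'(\bar x,h)|\le C\|h\|^{1+1/m}$ for every $V$ in Clarke's generalized gradient $\partial F(\bar x+h)$.

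Hypotheses (i)–(iv) are those of [5, Theorem 3]. Condition (v) is not listed there, but the proof uses it when it bounds the $\mu$-measure of an interval by its length. The next proposition shows that Theorem 1 covers every weight for which the statement is true. It uses a variant of an example of Ralph reported in [5].

**Proposition 1.** *Let $n=1$, $\bar x=0$, $\bar s\in[a,b]$ and $g(x,s)=x-(s-\bar s)^m$, so that* (i)–(iv) *hold. If $F$ is $1/m$-order semismooth at $0$, then* (v) *holds. If $p\equiv1$, then $F$ is not $\alpha$-order semismooth at $0$ for any $\alpha>1/m$.*

*Proof.* Each $g(x,\cdot)$ has finitely many zeros, so (2.3) and (2.4) give $F'(x)=\mu\{s:(s-\bar s)^m<x\}$. Therefore

$$F'(t^m)-F'(-t^m)=\mu\{s:|s-\bar s|\le t\},\qquad t>0.$$

If $F$ is $\alpha$-order semismooth at $0$, the left side is $O(t^{m\alpha})$ as $t\downarrow0$. Since $\mu$ is finite, both assertions follow. □

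The general criterion [5, Theorem 2] was not needed above, but it too has a short direct proof. Put

$$S(h):=\{s\in\Omega:g_s(\bar x)\,g_s(\bar x+h)<0\}.$$

**Theorem 2.** *Under* (A1) *and* (A2), *the function* (2.1) *is semismooth at $\bar x$. Suppose also that $\mu(S(h))=O(\|h\|^\alpha)$ and that* (iv) *holds with exponent $\alpha$ in place of $1/m$. Then $F$ is $\alpha$-order semismooth at $\bar x$.*

*Proof.* Let $\omega_s(r):=\max_{\|x-\bar x\|\le r}\|G_s(x)-G_s(\bar x)\|$. Take $h$ with $\bar x+2h\in U$, take $s\notin S(2h)$, and put $\gamma(t):=g_s(\bar x+th)$ for $t\in[0,2]$. Any two values of $\gamma'$ differ by at most $2\omega_s(2\|h\|)\|h\|$.

We claim the same bound for the difference between $f_s'(\bar x,h)$ and $f_s'(\bar x+h,h)$, which are the right derivatives of $\gamma_+$ at $0$ and $1$. This is clear if $\gamma\ge0$ or $\gamma\le0$ throughout. Otherwise $\gamma$ takes both signs, and it is not monotone because $\gamma(0)\gamma(2)\ge0$. Then $0$ is a value of $\gamma'$. By (2.3), both right derivatives are values of $\gamma'$, which proves the claim.

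Now (2.4) gives

$$|F'(\bar x+h,h)-F'(\bar x,h)|\le2\|h\|\Big(\int_\Omega\omega_s(2\|h\|)\,d\mu(s)+L\mu(S(2h))\Big).$$

This proves the second assertion. For the first, note that $\omega_s(r)\to0$ uniformly in $s$ as $r\downarrow0$. Also $S(2h)\subset\{s:0<|g_s(\bar x)|\le2L\|h\|\}$, and the latter sets decrease to the empty set as $\|h\|\downarrow0$. □

*Remark 3.* Doubling the step takes care of the points with $g_s(\bar x+h)=0\ne g_s(\bar x)$. At such points the pointwise bound [5, (3.6)] can fail, for example when $g_s(x)=x-s$, $\bar x=0$ and $h=s>0$.

## 4. Hölder properties of the gradient

The argument of Theorem 1 becomes uniform in the base point if (3.2) is replaced by a classical sublevel set estimate (see [1]). We recall its known proof by divided differences, which Rogers [8] refines to get the best constant. We write $|E|$ for the Lebesgue measure of $E$.

**Lemma 1.** *Let $\varphi$ be of class $C^k$ on a compact interval $J$, with $k\ge1$ and $|\varphi^{(k)}|\ge c>0$. For $\varepsilon\ge0$, the set $E:=\{s\in J:|\varphi(s)|\le\varepsilon\}$ satisfies $|E|\le k\big((k+1)!\,\varepsilon/c\big)^{1/k}$.*

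*Proof.* Assume $|E|>0$. Since $E$ is compact, it contains points $t_0<\dots<t_k$ with $|E\cap(-\infty,t_j]|=j|E|/k$. These points are at least $|E|/k$ apart. Rolle's theorem, applied to $\varphi$ minus its interpolation polynomial at the $t_j$, gives $\xi\in J$ with

$$\varphi^{(k)}(\xi)=k!\sum_{j=0}^k\frac{\varphi(t_j)}{\prod_{i\ne j}(t_j-t_i)}.$$

Hence $c\le(k+1)!\,\varepsilon\,(k/|E|)^k$. □

**Theorem 3.** *Let $F$ be given by* (1.1) *and let $m\ge1$. Suppose that $p$ is bounded, $g$ is of class $C^{\max\{m,2\}}$, and every zero of $g(\bar x,\cdot)$ in $[a,b]$ has order at most $m$. Then, in a neighborhood of $\bar x$, $F$ is differentiable and*

$$\nabla F(x)=\int_{\{s:\,g_s(x)>0\}}G_s(x)\,d\mu(s) \tag{4.1}$$

*is Hölder continuous with exponent $1/m$.*

*Proof.* At each $s$, one of the derivatives $\partial_s^kg(\bar x,s)$, $0\le k\le m$, is nonzero. So we can cover $[a,b]$ by finitely many compact subintervals $J$, and shrink $U$, so that on each $U\times J$ one such derivative is bounded away from zero. Intervals with $k=0$ do not meet $\{s:|g_s(x)|\le\varepsilon\}$ when $\varepsilon$ is small, and Lemma 1 applies to the others. Thus

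$$\mu\{s:|g_s(x)|\le\varepsilon\}\le C\varepsilon^{1/m},\qquad x\in U. \tag{4.2}$$

This holds for small $\varepsilon\ge0$, and hence for all $\varepsilon\ge0$ after enlarging $C$.

Taking $\varepsilon=0$ and using (2.3) and (2.4), we see that the partial derivatives of $F$ exist on $U$ and are given by (4.1). If exactly one of $g_s(x)$ and $g_s(y)$ is positive, then $|g_s(x)|\le L\|x-y\|$. Therefore

$$\|\nabla F(x)-\nabla F(y)\|\le\int\|G_s(x)-G_s(y)\|\,d\mu(s)+LC\,(L\|x-y\|)^{1/m}.$$

The integral is $O(\|x-y\|)$ because $g$ is of class $C^2$. So the partial derivatives are Hölder continuous, and $F$ is differentiable. □

## 5. Application to option pricing

Let $0<a=s_1<\dots<s_{n+2}=b$. For $1\le i\le n$, let $B_i$ be the continuous piecewise linear B-spline on these knots that is positive on $(s_i,s_{i+2})$ and zero elsewhere. Put $B:=(B_1,\dots,B_n)^T$, and let

$$q(s):=\frac{\kappa}{s}\exp\Big(-\frac{(\log s-\nu)^2}{2\beta}\Big),\qquad\kappa,\beta>0,\ \nu\in\mathbb R,$$

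be the lognormal prior. The interpolation problem of [11] leads to the system

$$\Phi(x):=\int_a^b[g(x,s)]_+B(s)\,ds=d,\qquad g(x,s):=x^TB(s)+q(s), \tag{5.1}$$

where $d\in\mathbb R^n$ is given; see [5, Section 6.2]. Let $m(x)$ be the largest order of a zero of $g(x,\cdot)$ restricted to any knot interval $[s_i,s_{i+1}]$, with $m(x):=1$ if there is no zero. The next result contains [5, Theorem 6].

**Corollary 1.** *For every $\bar x\in\mathbb R^n$ we have $m(\bar x)\le3$, and each component of $\Phi$ is $1/m(\bar x)$-order semismooth at $\bar x$. Moreover, $\Phi$ is differentiable, and its Jacobian*

$$M(x)=\int_{\{s:\,g(x,s)>0\}}B(s)B(s)^T\,ds$$

*is Hölder continuous near $\bar x$ with exponent $1/m(\bar x)$.*

*Proof.* With $w:=1+(\log s-\nu)/\beta$ we have $q'=-wq/s$ and $q''=(w^2+w-1/\beta)\,q/s^2$. The quadratic has distinct roots and $w'\ne0$, so $q''$ and $q'''$ have no common zero. On a knot interval $g(\bar x,\cdot)-q$ is affine. Hence the zeros of $g(\bar x,\cdot)$ there have order at most $3$, and in particular are finite in number.

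Apply Theorem 3 on each knot interval with $p=B_i$, and add the results. This gives the assertions about $M$, which imply the stated semismoothness. □

Consequently the convex function

$$\theta(x):=\tfrac12\int_a^b[g(x,s)]_+^2\,ds-d^Tx$$

is of class $C^2$, with gradient $\Phi-d$ and Hessian $M$. The damped Newton method of [5], with zero tolerance, reads as follows. Fix $\rho\in(0,1)$ and $\sigma\in(0,\frac12)$. At $x^k$, stop if $\varepsilon_k:=\|\nabla\theta(x^k)\|$ is zero. Otherwise put

$$A_k:=M(x^k)+\varepsilon_k\,\mathrm{Id},\qquad u^k:=-A_k^{-1}\nabla\theta(x^k),\qquad\delta_k:=-\nabla\theta(x^k)^Tu^k,$$

and $x^{k+1}:=x^k+t_ku^k$. Here $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\theta(x^k+tu^k)\le\theta(x^k)-\sigma t\delta_k. \tag{5.2}$$

Convergence of order $4/3$ is stated in [5, Theorem 7], with the details omitted as routine. We supply them along the standard lines of [3],[4].

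We assume that all $d_i>0$, since otherwise (5.1) cannot have a unique solution. Indeed, there is no solution if some $d_i<0$. If $d_i=0$, then decreasing $x_i$ in a solution gives another solution.

**Theorem 4.** *Suppose that $d_i>0$ for all $i$. Then* (5.1) *has a unique solution $x^*$. From any starting point, the method either stops at $x^*$ or converges to $x^*$ with order at least $1+1/m(x^*)\ge4/3$.*

*Proof.* Let $z\ne0$. If some $z_i>0$, then $z^TB>0$ near $s_{i+1}$, so the integral in $\theta(tz)$ grows quadratically in $t$. Otherwise $d^Tz<0$. In both cases $\theta(tz)\to\infty$ as $t\to\infty$. Being convex, $\theta$ therefore has bounded level sets and a minimizer $x^*$, which solves (5.1).

Since $\Phi_i(x^*)>0$, the function $g(x^*,\cdot)$ is positive on an open subinterval of $[s_i,s_{i+1}]$ or of $[s_{i+1},s_{i+2}]$. If $z^TM(x^*)z=0$, then $z^TB$ vanishes on that subinterval. It is affine on the knot interval, so it vanishes at $s_{i+1}$, and $z_i=0$. Thus $M(x^*)$ is positive definite and $x^*$ is the only solution.

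Suppose the method does not stop. Let $\Lambda:=\int_a^b\|B\|^2ds$, so that $\|M(x)\|\le\Lambda$ for all $x$. Then

$$\delta_k\ge\varepsilon_k\|u^k\|^2,\qquad\delta_k\ge\varepsilon_k^2/(\Lambda+\varepsilon_k).$$

The first inequality and Taylor's formula show that (5.2) holds for $0<t\le\varepsilon_k/\Lambda$. So step $k$ lowers $\theta$ by at least

$$\sigma\min\{1,\rho\varepsilon_k/\Lambda\}\,\frac{\varepsilon_k^2}{\Lambda+\varepsilon_k}.$$

As $\theta$ is bounded below, $\varepsilon_k\to0$. The iterates lie in a bounded level set, so $x^k\to x^*$.

It follows that $A_k\to M(x^*)$ and $u^k\to0$. Taylor's formula now gives $\theta(x^k+u^k)-\theta(x^k)=-(\frac12+o(1))\delta_k$, so $t_k=1$ for large $k$. For such $k$, with $e^k:=x^k-x^*$,

$$A_ke^{k+1}=\varepsilon_ke^k+\int_0^1\big(M(x^k)-M(x^*+te^k)\big)e^k\,dt.$$

By Corollary 1 and the bound $\varepsilon_k\le\Lambda\|e^k\|$, the right side is $O(\|e^k\|^{1+1/m(x^*)})$. Since the matrices $A_k^{-1}$ are bounded, the rate follows. □

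## References

1. Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. **12**, 981–1015 (1999)
2. Dontchev, A.L., Qi, H., Qi, L.: Convergence of Newton's method for convex best interpolation. Numer. Math. **87**, 435–456 (2001)
3. Dontchev, A.L., Qi, H.-D., Qi, L.: Quadratic convergence of Newton's method for convex interpolation and smoothing. Constr. Approx. **19**, 123–143 (2003)
4. Pang, J.S., Qi, L.: A globally convergent Newton method for convex $SC^1$ minimization problems. J. Optim. Theory Appl. **85**, 633–648 (1995)
5. Qi, L., Shapiro, A., Ling, C.: Differentiability and semismoothness properties of integral functions and their applications. Math. Program. **102**, 223–248 (2005)
6. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
7. Qi, L., Yin, H.: A strongly semismooth integral function and its application. Comput. Optim. Appl. **25**, 223–246 (2003)
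8. Rogers, K.: Sharp van der Corput estimates and minimal divided differences. arXiv:math/0311013
9. Schiela, A.: A continuity result for Nemyckii operators and some applications in PDE constrained optimal control. ZIB-Report 06-41, Berlin, 2006. See also: A simplified approach to semismooth Newton methods in function space. SIAM J. Optim. **19**, 1417–1432 (2008)
10. Ulbrich, M.: Semismooth Newton methods for operator equations in function spaces. SIAM J. Optim. **13**, 805–842 (2003)
11. Wang, Y., Yin, H., Qi, L.: No-arbitrage interpolation of the option price function and its reformulation. J. Optim. Theory Appl. **120**, 629–649 (2004)
12. Yin, H., Ling, C., Qi, L.: Convergence rate of Newton's method for $L_2$ spectral estimation. Math. Program. **107**, 539–546 (2006)
13. Yin, H., Ling, C., Qi, L.: Smooth and semismooth Newton methods for constrained approximation and estimation. Numer. Funct. Anal. Optim. **33**, 558–589 (2012)
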